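# Short-Sighted Probabilistic Planning in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search planners for Stochastic Shortest Path Problems (SSPs) store the states they expand, so their look-ahead is limited by memory. In deterministic search, iterative deepening reduces the memory to a single path at a small cost in expansions. We prove a counterpart of this result for probabilistic planning. Suppose that some tree search, with unlimited memory and tailored to the problem, proves a lower bound on the optimal cost using $k$ expansions. We give one deterministic planner that proves the same bound up to $\epsilon$, with the same heuristic, using $(k\Delta/\epsilon)^{1+o(1)}$ expansions, where $\Delta$ bounds the error of the heuristic. It stores only $O(\log^2(k\Delta/\epsilon))$ trajectories and their immediate successors. The number of expansions is optimal up to the $o(1)$ term, even among planners with unlimited memory. We also prove that iterative deepening cannot give such a result: every depth-first pruning rule, including pruning by trajectory probability [1], needs $k^{\Omega(\log k)}$ expansions on some problems, already for constant $\epsilon$.

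## 1 Introduction

The optimal policy of a probabilistic planning problem is often too large to write down. Short-sighted planners [1, 2] therefore choose actions by solving a truncated problem in which a heuristic replaces the pruned states. The truncation needed for a good decision can still be exponentially large in its depth. We ask whether a planner can find a nearly best truncation without storing it.

One family of planners stores everything it learns. Examples are LAO\* [3], RTDP [4], LDFS [5], optimistic planning [6] and trial-based tree search [7]. They direct the search using the values of previously visited states, and their memory grows with the number of such states.

Deterministic search has a well-known alternative. The nodes that an optimal planner must expand are described by one threshold on the estimated cost [8]. IDA\* [9] enumerates them depth-first, and a careful choice of thresholds keeps the overhead logarithmic [10]. The related problem of selection in a heap also has almost linear algorithms that use little space [11, 12]. All these methods rely on a global order of the nodes. Probabilistic actions remove this order, because how much must be proved about one outcome depends on what can be proved about the others.

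Several algorithms reduce the memory of AND/OR and chance-node search. They pass bounds down a depth-first search [13], discard and regenerate subtrees [14, 15], or evaluate the leaves of one search by a second, temporary search [16]. We know of no bound for any of them that is polynomial in the size of the smallest sufficient truncation of an SSP. Sampling planners [17, 18] give a different kind of guarantee: their estimates can be wrong with small probability, and their cost is bounded in terms of the horizon or of a measure of near-optimal nodes.

Trajectory-based short-sighted SSPs, introduced by Trevizan and Veloso [1], prune a state when its most likely trajectory has probability below a threshold. On a tree this test depends only on the current path, which makes it a natural candidate for the role of the IDA\* threshold.

In this paper, we show that this candidate fails, as does every depth-first rule, and that the goal can nevertheless be reached. We first prove that pruning by trajectory probability competes with every other truncation when the probabilities are taken under a suitable *randomized* policy. That policy is too large to store. Our main result (Theorem 5) is a planner that matches it with an almost linear number of expansions, and with memory linear in the depth up to logarithmic factors. As for IDA\*, the comparison is with tree searches, i.e., planners that do not merge trajectories reaching the same state.

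Section 2 fixes the notation and the benchmark, and Section 3 defines budget-based short-sighted SSPs. Section 4 presents the planner and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background

An SSP is a tuple $\langle \mathsf S,s_0,\mathsf G,\mathsf A,P,C\rangle$ with finitely many states and actions, initial state $s_0\notin\mathsf G$, goal set $\mathsf G$, transition probabilities $P(s'|s,a)$ and expected costs $C(s,a)\ge c_{\min}>0$. We assume that a goal is reachable from every state. Dead-ends are modeled by a give-up action that reaches a goal at a large cost. The optimal value function $V^*$ is then finite, vanishes on $\mathsf G$, and elsewhere satisfies [19]

$$V^*(s)=\min_a Q^*(s,a),\qquad Q^*(s,a)=C(s,a)+\sum_{s'}P(s'|s,a)V^*(s').$$

We are given a monotone heuristic $H\ge0$. That is, $H$ vanishes on $\mathsf G$, and $H(s)\le C(s,a)+\sum_{s'}P(s'|s,a)H(s')$ for all $s\notin\mathsf G$ and $a$. Hence $H\le V^*$. Let $\Delta>0$ be an upper bound on $V^*-H$. Our planner does not need to know $\Delta$.

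To report upper bounds, we use a function $\bar H\ge V^*$ that vanishes on $\mathsf G$. Statements that mention $\kappa$ assume that $\kappa\ge 0$ and

$$\bar H(s)-V^*(s)\le\kappa\,\big(V^*(s)-H(s)\big)\quad\text{for all } s.\tag{1}$$

This is a quantitative form of the assumption, used in [8] to exclude pathological ties, that the heuristic is not exact. For instance, if $H=0$ and $\bar H$ equals a constant $V_{\max}\ge\max_sV^*(s)$ outside $\mathsf G$, then $\kappa=V_{\max}/c_{\min}$ works. The lower bounds computed by our planner need neither $\bar H$ nor (1).

A *node* is a finite trajectory from $s_0$, and its depth is its number of actions. The nodes form a tree with root $r$, and each node inherits $C$, $H$, $\bar H$ and $V^*$ from its last state. We write $\mathrm{ch}(x,a)$ for the children of $x$ obtained by action $a$, and $p(y)>0$ for the transition probability to such a child $y$. Every node has at most $B$ children in total. *Expanding* a node reveals its actions and their costs, and the probabilities, goal status and heuristic values of its children.

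**Definition 1** (envelope). *An envelope is a finite set $F$ of non-goal nodes that contains the parent of each of its non-root nodes. It has depth at most $D$ if all its nodes have depth less than $D$. The short-sighted SSP of $F$ treats the nodes outside $F$ as goals with terminal cost $H$. Its values are $V_F(x)=H(x)$ for $x\notin F$ and, for $x\in F$,*

$$V_F(x)=\min_aQ_F(x,a),\qquad Q_F(x,a)=C(x,a)+\sum_{y\in\mathrm{ch}(x,a)}p(y)V_F(y).$$

By induction from the leaves, $H\le V_F\le V^*$, and $V_F$ is nondecreasing in $F$.

A *tree search* learns about the problem only by expanding the root or children of expanded nodes. It is *sound* if the lower bounds on $V^*(s_0)$ that it reports are correct for every SSP and every monotone heuristic. The following is the standard adversary argument of [8].

**Lemma 1.** *If a sound tree search expands the set $F$ and reports the lower bound $\ell$, then $\ell\le V_F(r)$.*

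*Proof.* Let $0<\eta\le c_{\min}$. Build a tree-shaped SSP from $F$ and its children by giving every unexpanded non-goal node $y$ a single action, which reaches a goal at cost $\max\{H(y),\eta\}$. Then $H$ remains monotone, $\bar H$ remains an upper bound, and the search receives the same answers. The optimal cost of this SSP is at most $V_F(r)+\eta$. Let $\eta\to0$. $\square$

It therefore suffices to compete with envelopes. We fix a depth limit $D\ge1$ and call a node *terminal* if it is a goal or has depth $D$.

**Definition 2** (certificate size). *$k(\epsilon)$ is the minimum size of an envelope $F\ni r$ of depth at most $D$ such that $V_F(r)\ge V^*(s_0)-\epsilon$.*

The depth limit costs little. Truncate any envelope at depth $D$, and let $\pi$ be optimal for the truncated short-sighted SSP. The loss in value is at most $\Delta$ times the probability that $\pi$ reaches depth $D$. From any node, $\pi$ takes at most $V_{\max}/c_{\min}$ further steps in expectation. Applying Markov's inequality to consecutive blocks of steps shows that, for $\epsilon<\Delta$, the limit $D=\lceil2V_{\max}/c_{\min}\rceil\lceil\log_2(\Delta/\epsilon)\rceil$ loses at most $\epsilon$.

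## 3 Budget-Based Short-Sighted SSPs

Give the root an integer budget. A non-terminal node with positive budget spends one unit on its own expansion and divides the rest among its actions. Each action divides its share among its outcomes in proportion to their probabilities. The expanded nodes form an envelope, and the only freedom is in the division among actions.

**Definition 3** (budget-based value). *For an integer $t\ge0$, let $v(x,t)=H(x)$ if $t=0$ or $x$ is terminal. Otherwise let*

$$v(x,t)=\max_{\sum_at_a=t-1}\ \min_a\ q(x,a,t_a),$$

*where the $t_a$ are nonnegative integers and*

$$q(x,a,t)=C(x,a)+\sum_{y\in\mathrm{ch}(x,a)}p(y)\,v\big(y,\lfloor p(y)t\rfloor\big).$$

Monotonicity of $H$ gives $v(x,1)\ge v(x,0)$. By induction from the terminal nodes, $v$ and $q$ are nondecreasing in $t$.

**Lemma 2.** *For every envelope $F\ni r$ of depth at most $D$, every action $a$ and every $t\ge1$,*

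$$v(r,t)\ge V_F(r)-\frac{3\Delta|F|}{t},\qquad q(r,a,t)\ge Q_F(r,a)-\frac{3\Delta|F|}{t}.$$

*Proof.* Let $k(x)$ be the number of nodes of $F$ in the subtree of $x$. Put $w(x)=3k(x)-1$ for $x\in F$ and $w(x)=0$ otherwise. Let $k(x,a)$ and $w(x,a)$ be the sums of $k(y)$ and $w(y)$ over $y\in\mathrm{ch}(x,a)$. We show by induction from the leaves that

$$V_F(x)-v(x,t)\le\frac{\Delta\,w(x)}{t+1}\quad\text{for all }t\ge0.\tag{2}$$

For $x\notin F$ this holds because $v\ge H$. Let $x\in F$ and assume (2) for its children. Since $\lfloor p(y)t\rfloor+1>p(y)t$, for $t\ge1$ we have

$$Q_F(x,a)-q(x,a,t)\le\sum_{y\in\mathrm{ch}(x,a)}\frac{p(y)\,\Delta\,w(y)}{\lfloor p(y)t\rfloor+1}\le\frac{\Delta\,w(x,a)}{t}.\tag{3}$$

Put $\lambda=(t+1)/w(x)$. If $\lambda\le1$, then (2) follows from $V_F(x)-v(x,t)\le\Delta$.

If $\lambda>1$, choose $t_a=\lceil\lambda w(x,a)\rceil$. When $k(x,a)=0$, we have $t_a=0$ and $q(x,a,0)=Q_F(x,a)$. When $k(x,a)>0$, we have $t_a\le\lambda(w(x,a)+1)\le3\lambda k(x,a)$, and (3) gives $q(x,a,t_a)\ge Q_F(x,a)-\Delta/\lambda$. Moreover,

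$$\sum_at_a\le3\lambda\,(k(x)-1)=\lambda\,(w(x)-2)=t+1-2\lambda<t-1.$$

Assign the unused budget arbitrarily. Then $v(x,t)\ge V_F(x)-\Delta/\lambda$, which is (2). The lemma follows from (2) and (3) at the root. $\square$

The budget-based model is closely related to the trajectory-based one. Read the optimal shares $t_a/(t-1)$ as a randomized policy $\pi$, defined arbitrarily where $t\le1$. If the root has budget $n$, a node whose trajectory has probability $P_\pi$ under $\pi$ receives budget at most $nP_\pi$. Hence the non-terminal nodes with $P_\pi\ge1/n$ form an envelope of value at least $v(r,n)$, and this envelope has at most $n$ nodes at each depth. The pruning rule of [1] is therefore competitive with all envelopes once its maximum over deterministic policies is replaced by one well-chosen randomized policy. Levin tree search [20] uses a similar threshold in deterministic problems, with the policy supplied as an input. Here the policy has to be discovered.

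## 4 Nested Short-Sighted Planner

Our planner, NEST (Algorithm 1), distributes the budget one unit at a time through trials. A trial chooses actions greedily with respect to the lower bounds, as in RTDP [4], and stops at a leaf of the stored tree, as in [7]. It chooses outcomes by Jefferson's apportionment rule [21].

A leaf that has received few trials is evaluated by a recursive search whose tree is then discarded. We call this a *probe*. Nesting searches in this way goes back to the two-level proof-number search of Allis [16]. A leaf that has received many trials must be opened, so that recursive calls stay small. Opening one node at a time would repeat almost the same work at every node of a long path. Instead, a *graft* takes over the whole heavily visited path of a recursive search, together with its counters.

A stored node is either a *leaf* or an *inner* node, all of whose children are stored. Each stored node $x$ has a count $N(x)$ and bounds $L(x)$ and $U(x)$. A leaf also records a budget $M(x)$ that its lower bound is known to cover. A *new* leaf has $N=M=0$, $L=H$ and $U=\bar H$. For an inner node $x$, define

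$$N(x,a)=\sum_{y\in\mathrm{ch}(x,a)}N(y),\qquad L(x,a)=C(x,a)+\sum_{y\in\mathrm{ch}(x,a)}p(y)L(y),$$

and define $U(x,a)$ like $L(x,a)$. To *tighten* $x$ with a pair $(L',U')$ is to replace $L(x)$ by $\max\{L(x),L'\}$ and $U(x)$ by $\min\{U(x),U'\}$.

```
NEST(node x0, budget n)
   m ← ⌈n/(2b)⌉
   T ← the tree consisting of a new leaf x0
   repeat n times                                           (trial)
      x ← x0
      while x is inner do
1        a ← an action minimizing L(x,a)
2        y ← a node of ch(x,a) minimizing (N(y)+1)/p(y)
         N(x) ← N(x)+1;  x ← y
      N(x) ← N(x)+1
      if x is not terminal then
3        if m = 1 then
            expand x and store its children as new leaves
4        else if N(x) = m then                              (graft)
            T' ← NEST(x, m)
            for each topmost node z of T' with N(z) ≤ m/2 do
               delete the descendants of z;  M(z) ← N(z)
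            tighten x with the bounds at the root of T'
            attach below x the remaining non-root nodes of T'
5        else if N(x) > M(x) then                           (probe)
            M(x) ← 2N(x);  T' ← NEST(x, M(x))
            tighten x with the bounds at the root of T'
            discard T'
6     for each inner node z on the path from x up to x0 do
         tighten z with (min_a L(z,a), min_a U(z,a))
   return T
```

**Algorithm 1**: NEST. The integer $b\ge2$ controls the memory and is the same in all calls. Attached nodes keep their counts and bounds. Ties are broken by any fixed rule.

Recursive calls occur only when $m\ge2$. Their budgets are at most $2(m-1)<n/b$, so the recursion terminates.

The bounds produced by a probe need not be those that an uninterrupted search would have had. The next lemma shows that this is harmless, because they are valid, never decrease, and dominate $v$.

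**Lemma 3.** *In every call, the following hold initially and after each trial.*

1. *Every stored node has $L(x)\le V^*(x)\le U(x)$ and $U(x)-V^*(x)\le\kappa(V^*(x)-L(x))$.*
2. *Every inner node has $N(x)=1+\sum_aN(x,a)$. For all $y,z\in\mathrm{ch}(x,a)$, it has $N(z)/p(z)\le(N(y)+1)/p(y)$.*
3. *Every non-terminal leaf has $N(x)<m$, $N(x)\le M(x)$ and $L(x)\ge v(x,M(x))$.*
4. *If $x$ is inner and $N(x,a)\ge1$, then $q(x,a,N(x,a)-1)\le\min_{a'}L(x,a')$.*
5. *Every stored node has $L(x)\ge v(x,N(x))$. Every inner node also has $\min_aL(x,a)\ge v(x,N(x))$.*

*Proof.* We use induction on the budget of the call and, within a call, on the number of trials. The statements hold for a new leaf. Within a call, no node is removed from $T$ and no value $L(x)$ decreases.

*Statement 1.* If two pairs of bounds satisfy the statement, then so does the tightened pair, since its upper bound is at most that of the pair with the larger lower bound. Pairs returned by recursive calls satisfy it by induction. The pair $(L',U')$ in line 6 brackets $V^*(z)$ by the Bellman equation. If $a^*$ is optimal at $z$, then

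$$U'-V^*(z)\le U(z,a^*)-V^*(z)\le\kappa\big(V^*(z)-L(z,a^*)\big)\le\kappa\big(V^*(z)-L'\big).\tag{4}$$

*Statement 2.* A node expanded in line 3 has count 1, and its children have count 0. A trial through an inner node increments that node and one child, and line 2 preserves the inequalities. In a graft, the root of $T'$ has count $m=N(x)$. Every surviving inner node of $T'$ keeps all its children, with their counts and bounds. Hence the grafted tree inherits statement 2, and also statements 4 and 5.

We record a consequence. Multiply the inequality in statement 2 by $p(z)$ and sum over $z$, noting that it is strict for $z=y$. This gives $N(x,a)<(N(y)+1)/p(y)$, and so $N(y)\ge\lfloor p(y)N(x,a)\rfloor$. Thus, whenever the children of $x$ satisfy statement 5,

$$L(x,a)\ge q\big(x,a,N(x,a)\big).\tag{5}$$

*Statement 3.* A non-terminal leaf whose count reaches $m$ becomes inner. In a graft this is because $\mathrm{NEST}(x,m)$ leaves all its non-terminal leaves with count below $m/(2b)$, while its root has count $m$. For the same reason, every non-terminal leaf $z$ attached by a graft has $M(z)=N(z)\le m/2$. It has $L(z)\ge v(z,N(z))$ by statement 5 for the recursive call. Finally, a leaf whose count stays below $m$ but exceeds $M(x)$ is probed, and statement 5 for that call restores statement 3.

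*Statement 4.* Suppose that line 1 selects $a$ at $x$, and let $t$ be the value of $N(x,a)$ before the trial. At that time, (5) gives $q(x,a,t)\le L(x,a)=\min_{a'}L(x,a')$. After the trial $N(x,a)=t+1$, and the minimum has not decreased. The counts of the other actions are unchanged.

*Statement 5.* For terminal leaves $L=H=v$, and for other leaves we use statement 3. Inner nodes off the path of the trial are unchanged or inherited from a graft. Treat the inner nodes $x$ on the path from the bottom up. Consider any division with $\sum_at_a=N(x)-1=\sum_aN(x,a)$. If $t_a<N(x,a)$ for some $a$, then statement 4 gives $q(x,a,t_a)\le\min_{a'}L(x,a')$. Otherwise $t_a=N(x,a)$ for all $a$, and (5) applies. In both cases

$$\min_aq(x,a,t_a)\le\min_aL(x,a).$$

Maximizing over divisions gives $v(x,N(x))\le\min_aL(x,a)$, which is at most $L(x)$ after line 6. $\square$

**Lemma 4.** *A call with budget $n$ has at most $4bD$ inner nodes in its tree. The budgets of the recursive calls it makes directly sum to at most $14n$.*

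*Proof.* If $m=1$, there are no recursive calls and at most $n\le2b$ inner nodes. Let $m\ge2$, and let $g$ be the number of grafts.

Every non-terminal leaf enters $T$ with count at most $m/2$. At least $m/2$ trials of this call must end at it before it is grafted. Each trial ends at one leaf, so

$$gm\le2n\qquad\text{and}\qquad g\le4b.$$

The nodes of $T'$ with count above $m/2$ form a single path, because the root has count $m$ and the counts of siblings sum to less than that of their parent. Each graft therefore adds at most $D$ inner nodes.

The grafts have total budget $gm\le2n$. If a leaf is probed at counts $N_1<\dots<N_j$, then $N_{i+1}>2N_i$, so its probes have total budget at most $4N_j$. The count $N_j$ is at most the count with which the leaf entered $T$ plus the number of trials of this call that ended at it. The leaves attached by one graft enter with total count at most $m$. Summing over all leaves that ever belong to $T$, the probes have total budget at most $4(gm+n)\le12n$. $\square$

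After $\mathrm{NEST}(r,n)$ the root is inner, by statement 3. The planner reports

$$\hat L=\min_aL(r,a),\qquad \hat U=\min_aU(r,a).$$

**Theorem 5.** *For every SSP, every monotone heuristic and all integers $n\ge1$, $b\ge2$ and $D\ge1$, the call $\mathrm{NEST}(r,n)$ has the following properties.*

1. *It reports $\hat L\le V^*(s_0)\le\hat U$ with $\hat U-V^*(s_0)\le\kappa\,(V^*(s_0)-\hat L)$.*
2. *For every envelope $F\ni r$ of depth at most $D$,*
$$\hat L\ \ge\ V_F(r)-\frac{3\Delta|F|}{n}.$$
3. *It performs at most $2n^{1+4/\log_2b}$ expansions, counting repetitions, and $O(BD\,n^{1+4/\log_2b})$ other operations.*
4. *It stores at most $(1+4bBD)(1+\log_bn)$ nodes at any time, each with a state and a constant number of numerical fields.*

*Proof.* Property 1 follows from statement 1 of Lemma 3 and from (4). Statement 5 gives $\hat L\ge v(r,n)$, so Lemma 2 gives property 2.

A call at recursion level $j$ has a budget between $1$ and $n/b^j$, hence $j\le\log_bn$. By Lemma 4, the budgets at level $j$ sum to at most $14^jn$. The total number of trials is therefore at most

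$$\tfrac{14}{13}\,n\,14^{\log_bn}\le2n^{1+4/\log_2b}.$$

Apart from its recursive call, a trial makes at most one expansion and $O(BD)$ other operations. Each trial adds $O(BD)$ nodes to its tree, which also accounts for the cost of pruning and discarding trees. This proves property 3. At most one tree per recursion level exists at any time, so Lemma 4 gives property 4. $\square$

Three choices of $b$ illustrate the trade-off. The constants depend on the fixed $\eta>0$.

| $b$ | Expansions | Stored nodes |
|---|---|---|
| $\lceil 2^{4/\eta}\rceil$ | $O(n^{1+\eta})$ | $O(BD\log n)$ |
| $\Theta(\log n)$ | $n^{1+o(1)}$ | $O(BD\log^2n)$ |
| $\Theta(n^{\eta})$ | $O(n)$ | $O(BD\,n^{\eta})$ |

**Corollary 6.** *If $n\ge3\Delta\,k(\epsilon)/\epsilon$, then $\hat L\ge V^*(s_0)-2\epsilon$, and an action $\hat a$ minimizing $U(r,\cdot)$ satisfies*

$$Q^*(s_0,\hat a)\le\hat U\le V^*(s_0)+2\kappa\epsilon.$$

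*Proof.* Apply Theorem 5 to the envelope of Definition 2, and use $Q^*(s_0,a)\le U(r,a)$. $\square$

The planner need not know $k(\epsilon)$. Doubling $n$ until $\hat U-\hat L\le2(1+\kappa)\epsilon$ costs only a constant factor.

This gives an online agent that keeps nothing between decisions. In each state it doubles $n$ until $\hat U-\hat L\le\theta c_{\min}$, for a fixed $\theta<1$ and a sufficiently large $D$, and then executes $\hat a$. Each step satisfies $(1-\theta)C(s,\hat a)\le V^*(s)-\mathbb E[V^*(s')]$. Summing over the steps shows that the agent reaches a goal with probability 1, at expected cost at most $V^*(s_0)/(1-\theta)$.

Excluding a bad action can take a much smaller envelope than certifying the value. NEST is competitive for this task too, without assumption (1).

**Corollary 7.** *Suppose that $Q_F(r,a)\ge V^*(s_0)+\gamma$ for some $\gamma>0$ and some envelope $F\ni r$ of depth at most $D$. If $n>1+|\mathsf A|\,(1+3\Delta|F|/\gamma)$, then $a$ does not maximize $N(r,\cdot)$.*

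*Proof.* Let $t=N(r,a)-1$. If $t\ge1$, then statements 1 and 4 of Lemma 3, together with Lemma 2, give

$$V^*(s_0)\ge q(r,a,t)\ge V^*(s_0)+\gamma-3\Delta|F|/t.$$

Hence $N(r,a)\le1+3\Delta|F|/\gamma$, while some action has count at least $(n-1)/|\mathsf A|$. $\square$

For example, suppose that giving up costs $Z$ in every state, so that we can take $\Delta=Z$. Suppose also that every policy starting with $a$ gives up inside $F$ with probability at least $\delta$, and that $V^*(s_0)\le\delta Z/2$. Then executing the most visited action avoids $a$ for *every* budget above $1+|\mathsf A|(1+6|F|/\delta)$, whatever the size of the problem. By comparison, the dead-end guarantee of [1, Theorem 5] concerns one domain and alternating ranges of the threshold.

## 5 Comparison with Other Planners

We compare NEST with other planners by proving lower bounds on two families of tree-shaped problems. Nodes are named by their position, so names reveal nothing.

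For readability, we describe the problems with $H=0$ and some zero costs. To obtain positive costs, add 1 to every action leading to non-goal nodes, add $D-d$ to every action leading from depth $d$ to a goal, and set $H=D-d$ at non-goal nodes of depth $d$. This shifts all values at depth $d$ by $D-d$ and changes nothing else.

### 5.1 Planners with unlimited memory

The factor $\Delta/\epsilon$ is not caused by the memory bound. It arises from searching a sum for one large term, an obstruction familiar from optimization under explorable uncertainty [22].

**Proposition 8.** *For all integers $R,\ell\ge1$ and $\epsilon=\Delta/(3R)$, there is a distribution over SSPs with $k(0)\le\ell+1$ on which every sound tree search needs at least $\ell\Delta/(6\epsilon)$ expansions in expectation to report a bound of at least $V^*(s_0)-2\epsilon$.*

*Proof.* The root has one action with $R$ equally likely outcomes. Each outcome starts a chain of $\ell$ nodes that ends in a goal, and $D=\ell+1$. The action of one uniformly random chain node costs $\Delta$, and all other actions cost 0. The root and the costly chain certify $V^*(s_0)=3\epsilon$.

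By Lemma 1, a positive bound requires expanding the costly node. Until then, the answers do not depend on its position. Finding it takes at least $R\ell/2=\ell\Delta/(6\epsilon)$ expansions in expectation. $\square$

### 5.2 Depth-first planners

**Definition 4** (depth-first pass). *A depth-first pass is a tree search that expands each node at most once, and in which the expansions inside any subtree are consecutive. It may be randomized and use unlimited memory. Its ordering and pruning decisions may depend on everything it has seen.*

We also allow the pass some bits of *advice*, which may depend arbitrarily on the problem. Advice covers the best choice of a depth, probability or cost threshold, and any short information handed over by earlier passes of iterative deepening. On trees, this model includes the envelopes of [1, 2] and the bound-passing search of [13].

**Theorem 9.** *For every $J\ge12$, there is a distribution over SSPs with*

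$$B=2,\quad D=(J+1)^2,\quad \Delta=2,\quad k(0)\le k:=6\cdot4^J$$

*that has the following property. If a depth-first pass receives $c$ bits of advice and expands a set $E$ of at most $W$ nodes, then*

$$\Pr\big[V_E(r)\ge V^*(s_0)-\tfrac12\big]\le2^{c}\,(W+3^J)\,2^{-J^2/12}.$$

Thus, with $o(\log^2k)$ bits of advice, constant success probability requires $k^{\Omega(\log k)}$ expansions. On the same problems, NEST with $n=12k$ always reaches this accuracy, using $O(k^{1+\eta})$ expansions and $O(\log^3k)$ stored nodes.

*Proof.* **The problems.** Let $R=2^{J+1}$. A *block of level 0* is a node whose only action reaches a goal at cost 1. A *trap* is a node whose only action reaches a goal at cost 2.

A *block of level* $j\ge1$ starts with a complete binary tree of deterministic zero-cost choices. Its $R$ leaves are called *forks*. Each fork has one zero-cost action with two equally likely outcomes. One uniformly random fork is *live*, and both its outcomes are blocks of level $j-1$. At every other fork, a fair coin makes one outcome a trap and the other a block of level $j-1$. All random choices are independent. The SSP is a block of level $J$.

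Every block has value 1, and all values are at most 2. A certificate for a block consists of its binary tree, its $R-1$ traps, and certificates for the two outcomes of its live fork. Its size satisfies $k_0=1$ and $k_j=3R-2+2k_{j-1}$, so $k_J\le3R\,2^J=k$. The level-0 blocks have depth $J(J+2)=D-1$.

Call a level-0 block *relevant* if all forks above it are live. Evaluating the policy that always moves to the live fork gives

$$V_E(r)\le2^{-J}\cdot\#\{\text{relevant blocks in }E\}.\tag{6}$$

**Two weights.** Fix the advice and the random choices of the pass, and stop it after $W$ expansions. A *step* is the expansion of an outcome of a fork. It is a *first* step if the other outcome has not yet been expanded, and a *second* step otherwise.

For a first step, let $u\ge1$ be the number of forks of the same block that are *untouched* just before it, meaning that neither outcome has been expanded. Give this step the weights $\alpha=u/2$ and $\beta=\sqrt{R/u}$. Give a second step the weights $\alpha=\beta=1$. For a relevant block $z\in E$, let $\alpha(z)$ and $\beta(z)$ be the products of the weights of the steps on its path.

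We claim that every deterministic pass on a block of level $j$ satisfies

$$\mathbb E\sum_z\alpha(z)\le\mathbb E\big[\#\text{ expanded level-0 blocks}\big],\qquad\mathbb E\sum_z\beta(z)\le3^j,\tag{7}$$

where the sums are over expanded relevant blocks. This is immediate for $j=0$.

Let $j\ge1$. Condition on the history just before a step to an outcome $y$ of a fork of the top block, and on $y$ not being a trap. The block at $y$ is then a fresh block of level $j-1$, independent of everything outside it. The pass sees nothing outside it until it leaves for good. Its behavior inside is therefore a deterministic pass on that block, and is conditionally independent of whether the fork of $y$ is live. The induction hypothesis applies to this inner pass.

For the first inequality, it remains to check that the $\alpha$-weight of the step, multiplied by the conditional probability that its fork is live, is at most 1. This is trivial for a second step. Before a first step, the $u$ untouched forks are equally likely to be live, and $y$ is not a trap with probability at least $1/2$. The conditional probability is therefore at most $2/u$. Summing over the steps of the top block proves the first inequality.

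For the second inequality, it remains to show that the steps at the live fork have expected total $\beta$-weight at most 3. The second step contributes at most 1. If the live fork is among $i$ untouched forks, the next first step, if there is one, touches it with probability $1/i$. The probability that it is first touched when exactly $u$ forks are untouched is thus at most

$$\frac1u\prod_{i=u+1}^{R}\Big(1-\frac1i\Big)=\frac1R.$$

The first step therefore contributes at most $R^{-1}\sum_{u=1}^R\sqrt{R/u}\le2$. This proves (7).

**Counting.** If the path to $z$ contains $f$ first steps, then $\alpha(z)\beta(z)^2=(R/2)^f=2^{Jf}$. For $f\ge J/4$, this gives $\alpha(z)+\beta(z)\ge2^{J^2/12}$. By (7) and Markov's inequality, the probability that $E$ contains any relevant block with $f\ge J/4$ is at most $(W+3^J)2^{-J^2/12}$.

Distinct relevant blocks of $E$ have distinct sequences of first and second steps. By Hoeffding's inequality, at most $2^Je^{-J/8}<2^J/4$ sequences have $f<J/4$. Outside the event above, (6) gives $V_E(r)<1/4<V^*(s_0)-1/2$. A union bound over the $2^c$ advice strings, followed by averaging over the random choices of the pass, completes the proof. $\square$

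## 6 Conclusion

We showed that a probabilistic planner can match the best short-sighted SSP of a search tree without storing it. For fixed $\Delta/\epsilon$, NEST matches every envelope of $k$ nodes up to $\epsilon$, using $k^{1+o(1)}$ expansions and the memory of polylogarithmically many trajectories. It also excludes every action that a small envelope refutes with a margin. The dependence on $k\Delta/\epsilon$ is nearly optimal even with unlimited memory, and no depth-first pruning rule achieves a polynomial bound.

The comparison does not cover planners that merge duplicate states or that may report incorrect bounds, and we have not evaluated NEST experimentally. It remains open whether the overhead $n^{o(1)}$ can be made polylogarithmic within the same memory, as it can in deterministic search [10].
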